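\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\unsafe}{\mathbb{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\hull}{\mathit{hull}}
\newcommand{\dft}{\mathrm{def}}
\newcommand{\Bal}{\mathit{Bal}}
\newcommand{\Core}{\mathit{Core}}
\newcommand{\Refine}{\mathit{Refine}}
\newcommand{\Jump}{\mathit{Jump}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Bounded Verification with Unknown Polynomial Annotations:\\
Cost Polylogarithmic in the Horizon\\ for Fixed Dimension and Degree}
\author{Claude}
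\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based verification follows trajectories step by step and bloats them with a discrepancy function. Even when this annotation is computed automatically, every time step has to be visited. We show that, in fixed dimension, polynomial annotations of a fixed degree can be exploited without being supplied or computed, at a cost polylogarithmic in the horizon $T$. The annotations must be valid throughout a given bounded domain, but they may depend on time arbitrarily. Our first algorithm handles polynomial systems with bounded nondeterministic inputs. It is always sound, and it proves safety whenever a time-varying barrier of the fixed degree does so with normalized margin $\epsilon$. Its running time is polynomial in the input size, $\log T$ and $1/\epsilon$. Our second algorithm only evaluates the right hand side of a Lipschitz system without inputs. If the trajectories stay $\epsilon$ inside the domain and have a polynomial discrepancy function with coefficient norm at most a given $K$, it computes the reach set to accuracy $\epsilon$ at a cost polynomial in the input size, $\log T$ and $K/\epsilon$. With an arbitrary discrepancy function, $\Omega(\sqrt T)$ evaluations can be necessary. Both algorithms rest on a procedure that approximately composes any bounded convex relation of fixed dimension with itself $N$ times, in time polylogarithmic in $N$.
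\end{abstract}

\section{Introduction}
\label{sec:intro}

A simulation-based verifier covers the initial set with small balls, simulates one trajectory from each ball, and bloats the result until it contains all the neighboring trajectories~\cite{donze,dmv}. The bloating is governed by a \emph{discrepancy function}, which originally had to come from the user. Fan and Mitra~\cite{fm} showed how to compute one on the fly. Their subroutine $\mathit{ComputeLDF}$ bounds the eigenvalues of the symmetric part of the Jacobian along the simulation, possibly after a linear change of coordinates, and it extends to systems with inputs.

Two limitations remain. First, the annotation found in this way is quadratic. Fan and Mitra point out that more general changes of coordinates are available in principle, but that there is no general way to compute them. Second, the annotation is built one time step after another. Stable rest points make a long horizon harmless, but a system can also oscillate quickly while its amplitudes and phases drift slowly. Such a system may have an excellent discrepancy function and still require an enormous number of steps.

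In this paper we address both limitations, for annotations that are polynomial in the state and valid on a given bounded domain. The dimension and the degree $k$ are fixed. Our algorithms never construct the annotation; it is enough that one exists.

The first result concerns polynomial systems with nondeterministic inputs (Theorem~\ref{thm:verify}). In time polynomial in the input size, $\log T$ and $1/\epsilon$, we compute an over-approximation of the reach set that obeys \emph{every} normalized time-varying barrier of degree $k$, up to an error $\epsilon$. No stability is assumed. The coefficients of the barriers are arbitrary bounded functions of time, so the algorithm can profit from certificates whose tabulation would take exponentially longer than its own running time.

The second result concerns Lipschitz systems without inputs, whose right hand side is available only by evaluation (Theorem~\ref{thm:blackbox}). Suppose that the trajectories stay inside the domain with a margin, and that some unknown discrepancy function of degree $k$ exists, with a known bound on its coefficients. Then a number of evaluations polylogarithmic in $T$ and in the Lipschitz constant determines the reach set to any fixed accuracy, and the running time is polylogarithmic too. The polynomial form matters: even if all trajectories separate by a factor of at most $1+o(1)$, a planar system can require $\Omega(\sqrt T)$ evaluations (Proposition~\ref{prop:sqrt}).

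To obtain these results we replace a state by its vector of monomials, and one step of the system by a convex relation between such vectors. The task is then to compose this relation with itself $N$ times. Ordinary repeated squaring fails, because the first factors have to be stored to precision about $1/N$. We show that every chain of the relation splits into $O(\log N)$ pieces, each of which can be replaced by a chain that runs well inside a certain convex set. For such chains a polytope with few vertices suffices (Theorem~\ref{thm:table}). Applying the same decomposition to chains of candidate annotations tells us where to evaluate a black-box system.

The exponents in our bounds grow with the dimension and the degree. These are complexity results, and we make no claim of practical speed.

\section{Background}
\label{sec:background}

\subsection{Notations}

For vectors, $\|\cdot\|$ is the maximum norm, $\|\cdot\|_1$ is its dual, and $|\cdot|$ is the Euclidean norm. The closed $\delta$-neighborhood of a set $S$ in the maximum norm is $B_\delta(S)$, and the convex hull of $S$ is $\hull(S)$. Relations are composed from left to right:
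\[
P\circ P'=\{(a,c):(a,b)\in P \text{ and } (b,c)\in P'\text{ for some } b\}.
\]
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the dimensions and the degree, except in exponents, where they are absolute. Accuracies $\epsilon$ are negative powers of two.

For $k\ge1$, let $\phi(x)\in\reals^d$ list the $d=\binom{n+k}{k}$ monomials of degree at most $k$ in $x\in\reals^n$, including the constant $1$. On $[-1,1]^n$ the map $\phi$ is $k$-Lipschitz and has values in $[-1,1]^d$. The norm of a polynomial $V=\lambda\cdot\phi$ is $\|V\|=\|\lambda\|_1$.

Running times count bit operations. Rational numbers are written in binary, and polynomials as dense lists of coefficients. We use two standard facts.
\begin{itemize}
\item[(LP)] Rational linear programs can be solved in polynomial time~\cite{gls}.
\item[(RA)] First-order sentences over the ordered field $\reals$, with rational coefficients and a fixed number of variables, can be decided in polynomial time~\cite{bpr}. Hence, if such a formula defines a nonempty subset of a given box, bisection finds a rational point within $\eta$ of that subset in time polynomial in the input size and $\log(1/\eta)$.
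\end{itemize}

\subsection{Safety Verification Problem}

We consider a system
\begin{equation}\label{eq:system}
\dot x=f(x,u),\qquad x\in\reals^n,\quad u(t)\in U,
\end{equation}
where $U\subseteq[-1,1]^{n_u}$ is nonempty and compact and the input signal is measurable. We are given a compact domain $X$ and a rational margin $r>0$ with $X^+:=B_r(X)\subseteq[-1,1]^n$. On $X^+\times U$ the function $f$ is continuous, bounded by $L$, and $L$-Lipschitz in $x$. For a system without inputs, $\xi(x_0,t)$ denotes the trajectory from $x_0$.

Given a nonempty initial set $\Theta\subseteq X$ and a rational horizon $T>0$, let $\Reach$ be the set of endpoints $\xi(t)$ of trajectories $\xi:[0,t]\to X$ with $\xi(0)\in\Theta$ and $t\le T$. The system is \emph{safe} for an unsafe set $\unsafe$ if $\Reach\cap\unsafe=\emptyset$. If $\unsafe$ includes the boundary of $X$, safety also implies that no trajectory leaves $X$ by time $T$.

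\subsection{Annotations}
\label{sec:annotations}

The first definition is a time-varying form of the barrier certificates of Prajna and Jadbabaie~\cite{pj}.

\begin{definition}\label{def:barrier}
A \emph{barrier of degree $k$} is a family $V=(V_t)_{t\in[0,T]}$ of polynomials of degree at most $k$ such that $\|V\|:=\sup_t\|V_t\|<\infty$ and
\[
V_{t'}(\xi(t'))\le V_t(\xi(t))
\]
for all $0\le t\le t'\le T$ and every trajectory $\xi:[t,t']\to X^+$. No regularity in $t$ is required.
\end{definition}

\begin{definition}\label{def:disc}
Consider a system without inputs whose trajectory from $x_0$ stays in $X$ up to time $T$, and let $K\ge1$. The system has \emph{$(k,K)$-polynomial discrepancy at $x_0$} if there is a barrier $V$ of degree $k$ with
\[
\|V\|\le K,\qquad V_0(x_0)=0,\qquad
V_t(x)\ge\|x-\xi(x_0,t)\|^k\quad(x\in X^+,\ t\in[0,T]).
\]
\end{definition}

In this case $\|\xi(x,t)-\xi(x_0,t)\|\le V_0(x)^{1/k}$ for trajectories in $X^+$, and the bound tends to zero as $x\to x_0$. These are the two properties required of a discrepancy function in~\cite{dmv,fm}.

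Incremental Lyapunov functions~\cite{angeli} give examples. Suppose that a polynomial $W(x,y)$, of degree at most $k$ in $x$, satisfies
\[
W(x,x)=0,\qquad W(x,y)\ge\|x-y\|^k,\qquad
\nabla_xW\cdot f(x)+\nabla_yW\cdot f(y)\le bW
\]
on $X^+\times X^+$, with $b\ge0$. Then $V_t(x)=e^{b(T-t)}W(x,\xi(x_0,t))$ meets Definition~\ref{def:disc}. The test of~\cite{fm} corresponds to $W=|P(x-y)|^2$. If $X^+$ is convex and the symmetric part of $PJ_fP^{-1}$ has eigenvalues at most $b$ there, where $J_f$ is the Jacobian, then we can take $k=2$ and $K=O(\mathit{cond}(P)^2e^{2bT})$.

For an example of higher degree, let $g$ be any nondecreasing Lipschitz function and consider
\[
\dot x_1=x_2+x_1^2,\qquad
\dot x_2=-x_1-g(x_2+x_1^2)-2x_1(x_2+x_1^2).
\]
In the coordinates $(x_1,x_2+x_1^2)$ this is an oscillator with friction $g$, and the squared Euclidean distance between trajectories does not increase. So we can take $k=4$, with $K$ independent of $g$ and $T$. For $g=0$ the orbits are closed curves around the rest point that are not ellipses, so no distance $|P(x-y)|$ is nonincreasing.

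\section{Long Chains of a Convex Relation}
\label{sec:convex}

In this section $d$ is any fixed dimension, $I=[-1,1]^d$, and $C\subseteq I^2$ is a nonempty compact convex set.

\begin{definition}
A \emph{chain of length $m$} is a sequence $a_0,\dots,a_m\in I$ with $(a_i,a_{i+1})\in C$ for all $i<m$. For $m\ge1$, the \emph{defect} of a pair $(a,b)$ is
\[
\dft_m(a,b)=\min_{(a_i,b_i)\in C}\Big(\|a-a_0\|+\sum_{i=1}^{m-1}\|b_{i-1}-a_i\|+\|b_{m-1}-b\|\Big).
\]
We also put $\dft_0(a,b)=\|a-b\|$.
\end{definition}

The defect is the \emph{total} size of the jumps needed to get from $a$ to $b$ in $m$ steps. It vanishes on the endpoints of chains, is convex in $(a,b)$, is $1$-Lipschitz in each argument, and satisfies
\begin{equation}\label{eq:subadd}
\dft_{m+m'}(a,c)\le\dft_m(a,b)+\dft_{m'}(b,c).
\end{equation}
The following lemma connects it to annotations.

\begin{lemma}\label{lem:transfer}
Suppose that $\|\lambda_i\|_1\le K$ for $0\le i\le m$, and that $\lambda_{i+1}\cdot b\le\lambda_i\cdot a+\zeta$ for all $(a,b)\in C$ and $i<m$. Then, for all $a,b\in\reals^d$,
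\[
\lambda_m\cdot b\le\lambda_0\cdot a+K\,\dft_m(a,b)+m\zeta .
\]
\end{lemma}
\begin{proof}
Follow a sequence that attains the defect. Each step raises the value of the current functional by at most $\zeta$, and each jump by at most $K$ times its size.
\end{proof}

Let $\sigma$ be a negative power of two and let $\Gamma=I\cap\sigma\mathbb Z^d$. Fix a rounding map $a\mapsto[a]$ from $I$ to $\Gamma$ with $\|a-[a]\|\le\sigma$.

\begin{definition}\label{def:table}
Let $\T$ be a set of lengths and let $\epsilon\ge\sigma$. A \emph{$\T$-table with error $\epsilon$} is a set $S\subseteq\Gamma^2$ such that
\begin{enumerate}
\item[(1)] $([a_0],[a_m])\in S$ for every chain of length $m\in\T$, and
\item[(2)] for every $(g,g')\in S$ there is $m\in\T$ with $\dft_m(g,g')\le\epsilon$.
\end{enumerate}
\end{definition}

We access $C$ through a \emph{separation oracle}. Given rational $p\in I^2$ and $\eta\in(0,1)$, the oracle either certifies $p\in B_{2\eta}(C)$, or returns a closed half-space with $O(\log(2/\eta))$ bits that contains $B_\eta(C)$ but not $p$.

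If $C$ is defined by a formula as in (RA), such an oracle runs in polynomial time. Indeed, when $p\notin B_{2\eta}(C)$ there are $\lambda,c$ with $\|\lambda\|_1\le1$, $\lambda\cdot q\le c$ on $C$, and $\lambda\cdot p\ge c+2\eta$. It suffices to approximate the coefficients of $\lambda\cdot q\le c+3\eta/2$ to within $\eta/(20d)$.

\subsection{ComputeTable Algorithm}
\label{sec:algorithm}

Fix a bound $N\ge1$ on the lengths, and set
\begin{equation}\label{eq:params}
\ell=1+\lceil\log_2N\rceil,\qquad
\rho=\frac1{8\ell|\Gamma|^2},\qquad
\gamma=\frac\sigma\ell,\qquad
\beta=\frac{\rho\gamma}2 .
\end{equation}
Note that $\beta^{-2d}=O((\ell/\sigma)^{O(d^2)})$.

Call a pair $(a,b)$ \emph{$s$-slow} if $\|a-b\|\le s$. The \emph{balanced part} of a convex set $P\subseteq I^2$ is
\[
\Bal_s(P)=\{p\in P:\ \rho p+(1-\rho)p'\text{ is $s$-slow for some }p'\in P\}.
\]
We call such a $p'$ a \emph{partner} of $p$. The balanced part is convex and grows with $P$. Partners belong to it, because $(\rho p+(1-2\rho)p')/(1-\rho)$ is a partner of $p'$.

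We approximate the balanced part from inside, using the following standard construction. Its proof is in the appendix.

\begin{lemma}\label{lem:sketch}
Let $Y\subseteq\reals^{2d}$ be a nonempty polytope, given as a projection of a rational polyhedron. In time polynomial in its description and $\beta^{-2d}$, one can compute a point $o\in Y$ and a polytope $H$, given as the hull of $O(\beta^{-2d})$ points, such that
\[
(1-2\beta)Y+2\beta o\subseteq H
\qquad\text{and}\qquad
H+c_d\beta(Y-Y)\subseteq Y .
\]
Here $c_d>0$ depends only on $d$.
\end{lemma}

Let $\Core_s(P)$ be this polytope $H$ for $Y=\Bal_s(P)$. It is empty if $Y$ is empty.

A \emph{tester} is a procedure that takes a polytope $H$ and either accepts it or returns a closed half-space that does not contain $H$. The subroutine $\Refine(s,\eta)$ starts with $P=I^2$ and repeatedly submits $\Core_s(P)$ to a tester. On acceptance it returns $P$. Otherwise it intersects $P$ with the half-space and continues. It \emph{fails} after $\lceil c'_d\beta^{-2d}\log(2/\eta)\rceil$ rejections, where $c_d'$ is a sufficiently large constant.

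The subroutine $\Jump$ in Figure~\ref{fig:jump} uses the following tester. It calls the separation oracle, with accuracy $\eta$, on the points that generate $H$. It accepts if all of them are certified, and otherwise returns one of the oracle's half-spaces.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE {\bf Input:} a power of two $M\le N$
\STATE $P_1\gets\Refine(2/M,\sigma/M)$; if it fails, {\bf return} $\emptyset$
\FOR{$m=1,2,4,\dots,M$}
\STATE $s\gets2m/M$
\STATE $H_m\gets\Core_s(P_m)$; if it is empty, {\bf return} $\emptyset$
\STATE $H'_m\gets$ hull of the points that generate $H_m$, rounded to multiples of $\gamma s$
\STATE $\widetilde H_m\gets I^2\cap B_{2\gamma s}(H'_m)$
\STATE $P_{2m}\gets\widetilde H_m\circ\widetilde H_m$
\ENDFOR
\RETURN $\Gamma^2\cap B_{3\sigma}(\widetilde H_M)$
\end{algorithmic}
\caption{Subroutine $\Jump(M)$.}
\label{fig:jump}
\end{figure}

Finally, for $1\le m\le N$ the algorithm $\mathit{ComputeTable}(m)$ sets $\kappa=\max\{0,\lfloor\log_2m\rfloor-2\}$ and computes $A_i=\Jump(2^i)$ for $0\le i\le\kappa$. It returns $S_0(m)$, where
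\begin{equation}\label{eq:recursion}
S_\kappa(j)=A_\kappa^{\,j},\qquad
S_i(j)=\bigcup_{\substack{e,e'\in\{0,1\}\\ j-e-e'\text{ even}}}
A_i^{\,e}\circ S_{i+1}\Big(\frac{j-e-e'}2\Big)\circ A_i^{\,e'}\quad(i<\kappa).
\end{equation}
Powers are compositions of relations on $\Gamma$, and the zeroth power is the identity. By induction, only the arguments $\lfloor m/2^i\rfloor$ and $\lfloor m/2^i\rfloor-1$ can occur at level $i$. Thus \eqref{eq:recursion} takes $O(\ell)$ products of Boolean matrices.

\subsection{Analysis of ComputeTable}

We first cut an arbitrary chain into pieces whose endpoints recur often under time shifts. For a power of two $M$, call $(g,g')\in\Gamma^2$ \emph{$M$-popular} if there is a chain $a_0,\dots,a_{2M-1}$ such that
\[
([a_j],[a_{j+M}])=(g,g')
\]
for at least $\rho M$ indices $j\in\{0,\dots,M-1\}$.

\begin{lemma}\label{lem:cut}
Let $a_0,\dots,a_m$ be a chain with $1\le m\le N$, and let $\kappa$ be as above. There are integers
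\[
0=l_0\le\dots\le l_\kappa\le r_\kappa\le\dots\le r_0=m
\]
such that $l_{i+1}-l_i$ and $r_i-r_{i+1}$ belong to $\{0,2^i\}$, the number $2^\kappa$ divides $r_\kappa-l_\kappa$, and the following holds. Cut $[0,m]$ at these integers, and cut $[l_\kappa,r_\kappa]$ further into pieces of length $2^\kappa$. Then there are fewer than $8\ell$ pieces of positive length, and for each such piece $[j,j+M]$ the pair $([a_j],[a_{j+M}])$ is $M$-popular.
\end{lemma}
\begin{proof}
For $M=2^i$ with $i\le\kappa$, call a position $j\in\{0,\dots,m-M\}$ \emph{bad at level $i$} if $([a_j],[a_{j+M}])$ is not $M$-popular. There are at least $M$ positions. Among any $M$ consecutive ones, each unpopular pair occurs fewer than $\rho M$ times. So at most a fraction $\rho|\Gamma|^2=1/(8\ell)$ of these $M$ positions is bad.

Choose $z$ uniformly from $\{0,\dots,2^\kappa-1\}$. Let $l_i$ and $r_i$ be the smallest and largest integers in $[0,m]$ that are congruent to $z$ modulo $2^i$. They have the required differences. For $i<\kappa$, each of $l_i$ and $r_i-2^i$ is uniform on $2^i$ consecutive positions. Each is therefore bad at level $i$ with probability at most $1/(8\ell)$.

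Since $m<8\cdot2^\kappa$, the positions at level $\kappa$ are covered by seven runs of $2^\kappa$ consecutive positions. Hence the expected number of bad ones congruent to $z$ is at most $7/(8\ell)$. Altogether, some piece starts at a bad position with probability at most $(2\kappa+7)/(8\ell)<1$. The number of pieces is at most $2\kappa+7<8\ell$.
\end{proof}

Next we use convexity. Averaging the occurrences of a popular pair gives a chain that, together with a second chain, has a slowly moving mean.

\begin{lemma}\label{lem:average}
If $(g,g')$ is $M$-popular, there are chains $v_0,\dots,v_M$ and $v'_0,\dots,v'_M$ such that $\|(v_0,v_M)-(g,g')\|\le\sigma$ and such that $\bar v_t=\rho v_t+(1-\rho)v'_t$ satisfies $\|\bar v_{t+1}-\bar v_t\|\le2/M$ for all $t<M$.
\end{lemma}
\begin{proof}
Take the chain $a_0,\dots,a_{2M-1}$ and the set $J$ of indices from the definition of popularity. Put
\[
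v_t=\frac1{|J|}\sum_{j\in J}a_{j+t},\qquad
\bar v_t=\frac1M\sum_{j=0}^{M-1}a_{j+t},\qquad
v'_t=\frac{\bar v_t-\rho v_t}{1-\rho}.
\]
Since $\rho/|J|\le1/M$, both $v$ and $v'$ are convex combinations of time shifts of $a$. So they are chains. For $j\in J$ the pair $(a_j,a_{j+M})$ is within $\sigma$ of $(g,g')$, and hence so is the average of these pairs. Finally, $\bar v_{t+1}-\bar v_t=(a_{t+M}-a_t)/M$.
\end{proof}

The next lemma explains why a coarse polytope is enough. Shrinking all the states toward one point moves them by $O(\gamma)$, but it preserves the links between consecutive steps. The only error that has to be paid at each step is the much smaller quantity $\gamma s$.

\begin{lemma}\label{lem:shrink}
Let $P\subseteq I^2$ be a rational polytope with $Y=\Bal_s(P)\ne\emptyset$. There is $w\in I$ such that
\[
(1-\gamma)Y+\gamma(w,w)\subseteq B_{\gamma s}(\Core_s(P)).
\]
\end{lemma}
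\begin{proof}
Let $o$ be the point from Lemma~\ref{lem:sketch}, let $o'\in Y$ be a partner of $o$, and write $\rho o+(1-\rho)o'=(w,w')$. For $p\in Y$,
\[
(1-\gamma)p+\gamma(w,w')=\rho\gamma\,o+(1-\rho\gamma)q,
\]
where $q\in Y$ is a convex combination of $p$ and $o'$. Since $\rho\gamma=2\beta$, this point belongs to $\Core_s(P)$. Replacing $w'$ by $w$ moves it by at most $\gamma s$.
\end{proof}

\begin{lemma}\label{lem:refine}
With any tester, if $\Refine(s,\eta)$ fails, then its final polytope $P$ satisfies $\mathrm{vol}\,\Bal_s(P)<\eta^{2d}$.
\end{lemma}
\begin{proof}
Consider a rejection, and let $Y$ be the current balanced part. The returned half-space misses some point $p$ of the core. The set $p+c_d\beta(Y-Y)$ lies in $Y$, is symmetric about $p$, and has volume at least $(c_d\beta)^{2d}\,\mathrm{vol}\,Y$. The half-space misses at least half of it. The new balanced part lies in both $Y$ and the half-space, so its volume is at most $(1-\frac12(c_d\beta)^{2d})\,\mathrm{vol}\,Y$. The initial volume is at most $2^{2d}$, and the claim follows from the number of rejections.
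\end{proof}

We can now prove that $\Jump$ finds all the popular pairs, and returns only pairs of small defect.

\begin{lemma}\label{lem:jump}
The set $\Jump(M)$ contains every $M$-popular pair, and $\dft_M\le22\sigma$ on this set.
\end{lemma}
\begin{proof}
Write $\eta=\sigma/M$ and $s_m=2m/M$. By construction,
\begin{equation}\label{eq:sandwich}
I^2\cap B_{\gamma s_m}(H_m)\subseteq\widetilde H_m\subseteq B_{3\gamma s_m}(H_m).
\end{equation}

For the bound on the defect we may assume that the loop finishes. Let $e_m$ be the maximum of $\dft_m$ on $\widetilde H_m$. The tester accepted $H_1$, so $H_1\subseteq B_{2\eta}(C)$. Also $H_{2m}\subseteq\widetilde H_m\circ\widetilde H_m$. From \eqref{eq:subadd} and \eqref{eq:sandwich} we get
\[
e_1\le4\eta+6\gamma s_1,\qquad e_{2m}\le2e_m+6\gamma s_{2m}.
\]
It follows that $e_m/m\le4\eta+12\gamma(1+\log_2m)/M$, and so $e_M\le16\sigma$. The last line of $\Jump$ adds at most $6\sigma$.

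Now let $(g,g')$ be $M$-popular, and take $v,v'$ from Lemma~\ref{lem:average}. The pair $p=(v_0,v_1)$ lies in $\Bal_{s_1}(C)$, with partner $p'=(v_0',v_1')$. Throughout $\Refine$ we have $P\supseteq I^2\cap B_\eta(C)$. For every $q\in I^2$, the point $(1-\frac\eta2)p+\frac\eta2q$ therefore lies in $\Bal_{s_1}(P)$, with partner $(1-\frac\eta2)p'-\frac\eta2\frac{\rho}{1-\rho}q$. These points fill a cube of side $\eta$. By Lemma~\ref{lem:refine}, $\Refine$ does not fail.

We construct affine $1$-Lipschitz maps $\theta_m:I\to I$ such that
\begin{equation}\label{eq:invariant}
(\theta_mv_t,\theta_mv_{t+m})\in P_m
\quad\text{and}\quad
(\theta_mv'_t,\theta_mv'_{t+m})\in P_m
\qquad(0\le t\le M-m).
\end{equation}
Since $C\subseteq P_1$, the identity serves as $\theta_1$. Suppose that \eqref{eq:invariant} holds for $m$. The combination of its two pairs with weights $\rho$ and $1-\rho$ is $(\theta_m\bar v_t,\theta_m\bar v_{t+m})$, which is $s_m$-slow. So both pairs lie in $\Bal_{s_m}(P_m)$, and $H_m$ is not empty. Take $w$ from Lemma~\ref{lem:shrink} and define
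\[
\theta_{2m}a=(1-\gamma)\theta_ma+\gamma w.
\]
By \eqref{eq:sandwich}, the pairs $(\theta_{2m}v_t,\theta_{2m}v_{t+m})$ and $(\theta_{2m}v'_t,\theta_{2m}v'_{t+m})$ lie in $\widetilde H_m$ for all $0\le t\le M-m$. Composing the pairs at $t$ and $t+m$ gives \eqref{eq:invariant} for $2m$.

In the last iteration this argument yields $(\theta_{2M}v_0,\theta_{2M}v_M)\in\widetilde H_M$. There are at most $\ell$ iterations, so $\|\theta_{2M}a-a\|\le2\gamma\ell=2\sigma$ on $I$. Hence $(g,g')\in B_{3\sigma}(\widetilde H_M)$.
\end{proof}

\begin{theorem}\label{thm:table}
Fix $d$. Given a separation oracle for a nonempty compact convex set $C\subseteq I^2$, an integer $N\ge1$ and an accuracy $\epsilon$, a deterministic algorithm computes an $\{N\}$-table and a $\{0,\dots,N\}$-table, both with error $\epsilon$. Its running time and its number of oracle calls are
\[
O\big((\log(2N)/\epsilon)^{O(d^2)}\big).
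\]
\end{theorem}
\begin{proof}
Let $\sigma$ be the largest power of two with $176\ell^2\sigma\le\epsilon$. By Lemmas~\ref{lem:cut} and~\ref{lem:jump}, the set $S_0(m)$ in \eqref{eq:recursion} contains the rounded endpoints of every chain of length $m$. Each of its elements is a composition of at most $2\kappa+7<8\ell$ elements of the sets $A_i$, and the corresponding lengths $2^i$ add up to $m$. By \eqref{eq:subadd}, it is an $\{m\}$-table with error $176\ell\sigma$.

Let $j=\lfloor\log_2N\rfloor$. The subset sums of the list $1,2,\dots,2^{j-1},N-2^j+1$ are exactly $0,\dots,N$. Compute a table for each length in this list, add the identity relation to each, and compose the results. There are at most $\ell$ factors, so we get a $\{0,\dots,N\}$-table with error $176\ell^2\sigma$.

The polytopes in $\Refine$ have $O(\beta^{-2d}\log(2N/\sigma))$ constraints, each with $O(\log(2N/\sigma))$ bits. Each later polytope $P_{2m}$ is described by linear constraints in terms of $O(\beta^{-2d})$ rounded points, so descriptions do not grow along the loop. The bound follows from Lemma~\ref{lem:sketch}, (LP) and \eqref{eq:params}.
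\end{proof}

\section{Verification with Nondeterministic Inputs}
\label{sec:inputs}

In this section $f$ is a polynomial with rational coefficients, and $X,U,\Theta,\unsafe$ are semialgebraic sets given by quantifier-free formulas. The \emph{input size} is the length of these data together with $r$ and $T$. In particular, it is logarithmic in an integer horizon $T$. A suitable $L$ is read off the coefficients of $f$.

\subsection{Defining the Convex Relation}

For a step size $\tau$ with $L\tau\le r$, put $\zeta=k^2L^2\tau^2$ and
\begin{equation}\label{eq:lift}
C=I^2\cap B_\zeta\Big(\hull\big\{\big(\phi(x),\ \phi(x)+\tau J_\phi(x)f(x,u)\big):x\in X,\ u\in U\big\}\Big).
\end{equation}
By Carath\'eodory's theorem, $C$ is defined by a formula with a fixed number of variables. So it has a polynomial-time separation oracle.

\begin{lemma}\label{lem:lift}
For every trajectory $\xi:[0,\tau]\to X$ we have $(\phi(\xi(0)),\phi(\xi(\tau)))\in C$. For every barrier $V_t=\lambda_t\cdot\phi$, every $t\in[0,T-\tau]$ and every $(a,b)\in C$,
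\[
\lambda_{t+\tau}\cdot b\le\lambda_t\cdot a+3\zeta\|V\|.
\]
\end{lemma}
\begin{proof}
A trajectory from $x\in X$ exists on $[0,\tau]$ and stays in $B_{L\tau}(x)\subseteq X^+$. The function $J_\phi(\cdot)f(\cdot,u)$ is $k^2L$-Lipschitz there. Hence
\[
\Big\|\phi(\xi(\tau))-\phi(x)-\int_0^\tau J_\phi(x)f(x,u(s))\,ds\Big\|\le\zeta,
\]
which gives the first claim. Applying this estimate to a constant input, and using Definition~\ref{def:barrier}, we get $\lambda_{t+\tau}\cdot b\le\lambda_t\cdot a+\zeta\|V\|$ on the generators of the hull in \eqref{eq:lift}. This linear inequality extends to the hull, and bloating by $\zeta$ costs at most $2\zeta\|V\|$.
\end{proof}

\subsection{Verification Algorithm}

Given $\epsilon$, set $\epsilon_1=\epsilon/8$. Choose the least $N$ for which $\tau=T/N$ satisfies
\[
L\tau\le r,\qquad kL\tau\le\epsilon_1,\qquad 3N\zeta\le\epsilon_1.
\]
Since $N\zeta=k^2L^2T^2/N$, we have $\log N=O(\log(2+LT/(r\epsilon)))$. Compute a $\{0,\dots,N\}$-table $S$ for $C$ with error $\epsilon_1$, and let
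\[
\R=\{y\in X:\ (\phi(x_0),\phi(y))\in B_{2\epsilon_1}(S)\text{ for some }x_0\in\Theta\}.
\]
The algorithm uses (RA) to test whether $\R\cap\unsafe=\emptyset$. It returns SAFE if so, and UNKNOWN otherwise.

\begin{theorem}\label{thm:verify}
Fix $n$, $n_u$ and $k$. For every polynomial system \eqref{eq:system} with semialgebraic data as above, the algorithm runs in time polynomial in the input size and $1/\epsilon$, with $T$ written in binary. The set $\R$ has the following properties.
\begin{enumerate}
\item[(1)] $\Reach\subseteq\R$.
\item[(2)] For every $y\in\R$ there are $x_0\in\Theta$ and $t\in[0,T]$ such that
\[
V_t(y)\le V_0(x_0)+\epsilon\|V\|\qquad\text{for every barrier $V$ of degree $k$.}
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The running time follows from Theorem~\ref{thm:table} and (RA).

For (1), take a trajectory $\xi:[0,t]\to X$ from $\Theta$ and let $j=\lfloor t/\tau\rfloor$. By Lemma~\ref{lem:lift}, the points $\phi(\xi(i\tau))$ with $0\le i\le j$ form a chain. Its pair of endpoints is within $\epsilon_1$ of $S$, and $\|\phi(\xi(t))-\phi(\xi(j\tau))\|\le kL\tau\le\epsilon_1$.

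For (2), the definitions of $\R$ and of a table give $x_0\in\Theta$ and $j\le N$ with $\dft_j(\phi(x_0),\phi(y))\le5\epsilon_1$. By Lemmas~\ref{lem:transfer} and~\ref{lem:lift}, every barrier satisfies
\[
V_{j\tau}(y)\le V_0(x_0)+(5\epsilon_1+3N\zeta)\|V\|\le V_0(x_0)+\epsilon\|V\|.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:complete}
In the setting of Theorem~\ref{thm:verify}, the answer SAFE is always correct. It is returned in each of the following cases.
\begin{enumerate}
\item[(a)] For each $x_0\in\Theta$ there is a barrier of degree $k$ with $\|V\|\le1$, $V_0(x_0)\le0$, and $V_t>\epsilon$ on $\unsafe\cap X$ for all $t$.
\item[(b)] The system has no inputs, has $(k,K)$-polynomial discrepancy at each $x_0\in\Theta$, and satisfies $B_{(K\epsilon)^{1/k}}(\Reach)\cap\unsafe=\emptyset$.
\end{enumerate}
\end{corollary}
\begin{proof}
Soundness is part (1) of the theorem. For $y\in\R$, apply part (2) to the barrier associated with the corresponding $x_0$. In case (a) this gives $V_t(y)\le\epsilon$. In case (b) it gives $\|y-\xi(x_0,t)\|^k\le K\epsilon$. In both cases $y\notin\unsafe$.
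\end{proof}

Neither $K$ nor the margin has to be known, since we can halve $\epsilon$ until the answer is SAFE.

Input-to-state annotations, like those considered in~\cite{fm}, are also barriers. Let $\xi$ be a trajectory in $X$ with a constant input $u_0$. Suppose that a polynomial $W$, of degree at most $k$ in $x$, satisfies $\nabla_xW\cdot f(x,u)+\nabla_yW\cdot f(y,u_0)\le bW+c$ on $X^+\times X^+\times U$. Differentiation along trajectories shows that
\[
V_t(x)=e^{-bt}W(x,\xi(t))-c\int_0^te^{-bs}\,ds
\]
is a barrier, so Theorem~\ref{thm:verify}(2) applies to it.

\section{Verification from Evaluations Alone}
\label{sec:blackbox}

We now consider a system without inputs, and we no longer assume that $f$ is polynomial. An \emph{evaluation} returns $f(z)$ at a rational point $z\in X$ to a requested precision. The domain $X$ is a finite union of rational boxes, $\Theta$ is semialgebraic, and $L$ is given. A separation oracle for \eqref{eq:lift} is no longer available, so we build a relation from a few sampled steps.

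\subsection{Sampling Algorithm}

Add a state $\dagger$, which stands for having left the domain. Put $X^\dagger=X\cup\{\dagger\}$ and $\phi(\dagger)=0$. A \emph{step oracle} maps each rational $z\in X$ to $\dagger$ or to a rational point $z'\in X$, and maps $\dagger$ to itself. Until Theorem~\ref{thm:blackbox} we assume nothing about its answers. For a finite set $Z$ of query--answer pairs, let
\[
C_Z=\hull\{(\phi(z),\phi(z')):(z,z')\in Z\}.
\]
We want $C_Z$ to support a run of length $N$, with small total jumps, from every initial state.

The algorithm works in the space of candidate annotations. Put $\psi(x)=(\phi(x),2)\in\reals^{d+1}$ and
\[
\mu(\alpha)=\min_{x\in X^\dagger}\alpha\cdot\psi(x).
\]
The function $\mu$ is $(d+2)$-Lipschitz. If $\alpha'\cdot\psi(z')\le\alpha\cdot\psi(z)$ held for all the steps of the oracle, we would have $\mu(\alpha')\le\mu(\alpha)$. So a pair $(\alpha,\alpha')$ that raises the minimum can be refuted by one query, at a minimizer of $\alpha\cdot\psi$.

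We use the constructions of Section~\ref{sec:algorithm} in dimension $d+1$, with $\eta=\sigma/N$ and $\omega=(d+2)\eta$. The tester accepts a polytope $H$ if
\begin{equation}\label{eq:accept}
\mu(\alpha')\le\mu(\alpha)+2\omega\qquad\text{for all }(\alpha,\alpha')\in H .
\end{equation}
Otherwise it finds $z$, equal to $\dagger$ or to a rational point of $X$, such that $\mu(\alpha')>\alpha\cdot\psi(z)+\omega$ for some $(\alpha,\alpha')\in H$. It obtains the answer $z'$, adds $(z,z')$ to $Z$, and returns the half-space
\begin{equation}\label{eq:halfspace}
\alpha'\cdot\psi(z')\le\alpha\cdot\psi(z)+\omega .
\end{equation}
Whatever the answer is, this half-space does not contain $H$, because $\alpha'\cdot\psi(z')\ge\mu(\alpha')$.

The tester runs in polynomial time by (RA). Membership in $H$ is a disjunction, of polynomial size, over simplices spanned by its generating points. If \eqref{eq:accept} fails and $z=\dagger$ does not work, we approximate a point of $X$ that has gap greater than $2\omega$ by a rational point of $X$, to within a small constant times $\omega$. The length of $z$ is thus bounded in terms of $X$ and $\log(1/\eta)$, independently of $H$.

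The sampling algorithm starts with $Z=\{(\dagger,\dagger)\}$. It runs $\Refine(2/M,\eta)$ with this tester for each power of two $M\le N$, and returns $Z$.

\subsection{Analysis of the Sampling Algorithm}

Let $P^*$ be the set of pairs in $[-1,1]^{d+1}\times[-1,1]^{d+1}$ that satisfy \eqref{eq:halfspace} for all $(z,z')$ in the final set $Z$. We first show that no chain of $P^*$ raises the minimum by much.

\begin{lemma}\label{lem:minimum}
No call of $\Refine$ fails. Every chain $\alpha_0,\dots,\alpha_m$ of $P^*$ with $m\le N$ satisfies $\mu(\alpha_m)\le\mu(\alpha_0)+O(\ell\sigma)$.
\end{lemma}
\begin{proof}
Every half-space \eqref{eq:halfspace} contains the cube of side $\eta$ centered at the origin. A point $p$ of this cube has the partner $-\rho p/(1-\rho)$, so the cube always lies in the balanced part. Lemma~\ref{lem:refine} excludes failure. Let $P^{(M)}\supseteq P^*$ be the polytope returned for $M$.

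By Lemma~\ref{lem:cut}, applied to $P^*$, it suffices to show that $\mu(g')\le\mu(g)+O(\sigma)$ for every $M$-popular pair $(g,g')$ of $P^*$. Take the chain $v$ from Lemma~\ref{lem:average}. All its steps lie in $\Bal_{2/M}(P^{(M)})$. By Lemma~\ref{lem:shrink}, there is $w$ such that every step of the sequence $\tilde v_t=(1-\gamma)v_t+\gamma w$ is within $2\gamma/M$ of the accepted core. Summing \eqref{eq:accept} over these steps gives
\[
\mu(\tilde v_M)-\mu(\tilde v_0)\le M\big(2\omega+O(\gamma/M)\big)=O(\sigma).
\]
The pair $(\tilde v_0,\tilde v_M)$ is within $\sigma+2\gamma$ of $(g,g')$, which completes the proof.
\end{proof}

By duality, this means that the samples support long runs from every state.

\begin{theorem}\label{thm:sample}
Fix $n$ and $k$. For every step oracle, every $N\ge1$ and every $\epsilon$, the sampling algorithm with a suitable $\sigma$ makes $O((\log(2N)/\epsilon)^{O(d^2)})$ queries. Its running time is polynomial in this bound and in the lengths of the description of $X$ and of the answers. For every $x\in X$ and $1\le m\le N$, there are pairs $(a_i,b_i)\in C_Z$, $0\le i<m$, with
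\begin{equation}\label{eq:run}
\|\phi(x)-a_0\|+\sum_{i=1}^{m-1}\|b_{i-1}-a_i\|\le\epsilon .
\end{equation}
\end{theorem}
\begin{proof}
Take $\sigma$ of order $\epsilon/\ell$, small enough that the increase in Lemma~\ref{lem:minimum} is less than $\epsilon$. Each rejection uses one query, so the bounds on the cost follow from \eqref{eq:params}.

Let $\nu$ be the minimum of the left side of \eqref{eq:run}. With $b_{-1}=\phi(x)$, that side is the maximum of $\sum_{i<m}\lambda_i\cdot(a_i-b_{i-1})$ over $\|\lambda_i\|_1\le1$. By the minimax theorem there are such $\lambda_0,\dots,\lambda_{m-1}$ for which, with $\lambda_m=0$,
\[
\nu=-\lambda_0\cdot\phi(x)+\sum_{i<m}q_i,\qquad
q_i=\min_{(z,z')\in Z}\big(\lambda_i\cdot\phi(z)-\lambda_{i+1}\cdot\phi(z')\big).
\]
Define
\[
h_j=\min_{y\in X^\dagger}\lambda_j\cdot\phi(y)\in[-1,0],\qquad
E_j=h_j-h_0+\sum_{i<j}q_i.
\]
Then $E_0=0$ and $E_m\ge\nu$.

Suppose that $\nu>\epsilon$. Let $j_0$ minimize $E_j$, and let $j_1$ be the first later index with $E_{j_1}-E_{j_0}\ge\epsilon$. Such an index exists because $E_{j_0}\le0$ and $E_m>\epsilon$. For $j_0\le j\le j_1$ put
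\[
e_j=\min\{E_j-E_{j_0},\epsilon\},\qquad
c_j=\frac{e_j-h_j}2\in[0,1],\qquad
\alpha_j=(\lambda_j,c_j).
\]
Only the last $e_j$ can be truncated, so $e_{j+1}-e_j\le E_{j+1}-E_j$. This says that $2c_{j+1}-2c_j\le q_j$. Hence $\alpha_{j+1}\cdot\psi(z')\le\alpha_j\cdot\psi(z)$ for all $(z,z')\in Z$, and $\alpha_{j_0},\dots,\alpha_{j_1}$ is a chain of $P^*$. But $\mu(\alpha_j)=e_j$ rises from $0$ to $\epsilon$ along this chain, contrary to Lemma~\ref{lem:minimum}.
\end{proof}

In general these runs need not resemble trajectories. A polynomial discrepancy function forces them to, although the algorithm never sees it.

\begin{theorem}\label{thm:blackbox}
Fix $n$ and $k$. Consider a system without inputs, a finite union $X$ of rational boxes, a semialgebraic set $\Theta$, and given rational numbers $L,r,T,K,\epsilon$. Assume that, for each $x_0\in\Theta$,
\begin{enumerate}
\item[(1)] $B_\epsilon(\xi(x_0,t))\subseteq X$ for all $t\in[0,T]$, and
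\item[(2)] the system has $(k,K)$-polynomial discrepancy at $x_0$.
\end{enumerate}
A deterministic algorithm, which is not given the discrepancy functions, computes finite sets within Hausdorff distance $\epsilon$ of $\Reach$ and of $\{\xi(x_0,T):x_0\in\Theta\}$. It uses
\[
O\Big(\big(K\log(2+LT/r)/\epsilon\big)^{O(kd^2)}\Big),\qquad d=\binom{n+k}{k},
\]
evaluations of $f$. Its running time is polynomial in this bound and in the length of the data.
\end{theorem}
\begin{proof}
\emph{The algorithm.} Let $\epsilon_1$ be a power of two of order $\epsilon^{k+1}/K$, with a sufficiently small constant. Choose the least $N$ such that $\tau=T/N$ and $\zeta=2L^2\tau^2$ satisfy $L\tau\le\min\{r,\epsilon_1\}$ and $N\zeta\le\epsilon_1$. For $z\in X$, one evaluation with precision $L^2\tau$ gives an Euler step within $\zeta$ of $\xi(z,\tau)$. The step oracle returns this point if it lies in $X$, and $\dagger$ otherwise.

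Compute $Z$ by Theorem~\ref{thm:sample}, with accuracy $\epsilon_1$. To turn the runs \eqref{eq:run} into exact chains, add a coordinate that records the jumps made so far. Let $\widehat C$ consist of the pairs $((a,e),(b,e'))$ such that
\[
a\in[-1,1]^d,\qquad 0\le e\le e'\le\epsilon_1,\qquad
(a',b)\in C_Z\ \text{ for some $a'$ with }\|a-a'\|\le e'-e .
\]
This is a nonempty polytope, and it has a polynomial-time separation oracle by Carath\'eodory's theorem and (RA). By \eqref{eq:run}, it has chains of every length $j\le N$ from $\hat x_0:=(\phi(x_0),0)$, for every $x_0\in\Theta$.

Compute a $\{0,\dots,N\}$-table $S$ for $\widehat C$ with error $\epsilon_1$. Let $\mathit{lin}$ extract the $n$ coordinates that correspond to the monomials of degree one. The output is
\[
\{\mathit{lin}(g'):\ (g,g')\in S\text{ and }\|g-\hat x_0\|\le\epsilon_1\text{ for some }x_0\in\Theta\}.
\]
Its cost is as stated, by Theorems~\ref{thm:table} and~\ref{thm:sample} and (RA).

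\emph{Runs follow trajectories.} We claim that, for $x_0\in\Theta$, $j\le N$ and $g'\in\reals^{d+1}$,
\begin{equation}\label{eq:claim}
\dft_j(\hat x_0,g')\le2\epsilon_1
\quad\Longrightarrow\quad
\|\mathit{lin}(g')-\xi(x_0,j\tau)\|\le\epsilon/2,
\end{equation}
where the defect refers to $\widehat C$. Let $V$ be the barrier given by assumption (2), and let $\delta=(\epsilon/2)^k$. Let $\lambda_i$ be the coefficient vector of $V_{i\tau}-\delta$, so that $\|\lambda_i\|_1\le2K$. Every $(z,z')\in Z$ satisfies
\begin{equation}\label{eq:sampleineq}
\lambda_{i+1}\cdot\phi(z')\le\lambda_i\cdot\phi(z)+kK\zeta\qquad(i<N).
\end{equation}
For $z'\in X$ this follows from the barrier inequality and the error of the Euler step. For $z=z'=\dagger$ it is trivial. If $z\in X$ and $z'=\dagger$, then by assumption (1) the point $\xi(z,\tau)\in X^+$ is at distance at least $\epsilon-\zeta\ge\epsilon/2$ from $\xi(x_0,(i+1)\tau)$. Thus $V_{i\tau}(z)\ge V_{(i+1)\tau}(\xi(z,\tau))\ge\delta$, which again gives \eqref{eq:sampleineq}.

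Inequality \eqref{eq:sampleineq} extends to $C_Z$ by linearity. On $\widehat C$ it yields
\[
\lambda_{i+1}\cdot b-2Ke'\le\lambda_i\cdot a-2Ke+kK\zeta .
\]
So Lemma~\ref{lem:transfer} applies to the functionals $(\lambda_i,-2K)$. The first of these has the value $-\delta$ at $\hat x_0$.

Now assume the left side of \eqref{eq:claim}. By the definition of the defect, $g'$ is within $2\epsilon_1$ of a point $(b,e)$ with $b\in\hull(\phi(X^\dagger))$ and $0\le e\le\epsilon_1$. Lemma~\ref{lem:transfer} gives $\lambda_j\cdot b+\delta\le O(K\epsilon_1)$. Write $b$ as a convex combination, with weight $w_0$ on $\phi(\dagger)$ and weights $w_i$ on points $\phi(y_i)$ with $y_i\in X$. Then, for $x=\xi(x_0,j\tau)$,
\[
w_0\delta+\sum_{i\ge1}w_i\|y_i-x\|^k
\le w_0\delta+\sum_{i\ge1}w_iV_{j\tau}(y_i)
=\lambda_j\cdot b+\delta\le O(K\epsilon_1).
\]
Jensen's inequality and $\|x\|\le1$ give
\[
\|\mathit{lin}(g')-x\|\le2\epsilon_1+w_0+\sum_{i\ge1}w_i\|y_i-x\|
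\le O\big(K\epsilon_1/\delta+(K\epsilon_1)^{1/k}\big).
\]
This is at most $\epsilon/2$ by the choice of $\epsilon_1$, which proves \eqref{eq:claim}.

\emph{Accuracy of the output.} By Definition~\ref{def:table}(2) and \eqref{eq:claim}, every output point is within $\epsilon/2$ of $\Reach$. Conversely, let $x_0\in\Theta$, $t\le T$ and $j=\lfloor t/\tau\rfloor$. Take a chain of length $j$ from $\hat x_0$. Its rounded endpoints $(g,g')$ lie in $S$, and $\dft_j(\hat x_0,g')\le\epsilon_1$. So $\mathit{lin}(g')$ is an output point within $\epsilon/2+L\tau\le\epsilon$ of $\xi(x_0,t)$. Using an $\{N\}$-table in place of $S$ gives the result for the states at time $T$.
\end{proof}

Under these assumptions, bloating the output by $\epsilon$ gives a set between $\Reach$ and $B_{2\epsilon}(\Reach)$. This proves safety whenever the safety margin exceeds $2\epsilon$. If instead the $2\epsilon$-ball around some reachable state is unsafe, then so is the $\epsilon$-ball around some output point, and this proves that the system is unsafe.

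\section{Limits of the Approach}
\label{sec:limits}

Theorem~\ref{thm:blackbox} does not follow from insensitivity to initial conditions alone. It becomes false if polynomial discrepancy is replaced by an arbitrary discrepancy function, even an almost perfect one.

\begin{proposition}\label{prop:sqrt}
For all large $T$ there is a family of planar systems, with $L=O(1)$ and
\[
|\xi(x,t)-\xi(x',t)|\le(1+O(T^{-1/2}))\,|x-x'|\qquad(t\ge0),
\]
on which approximating $\xi((1/4,0),T)$ to within $1/8$ requires $\Omega(\sqrt T)$ evaluations. This holds even for randomized algorithms with success probability $2/3$.
\end{proposition}
\begin{proof}
Consider $\dot x=(1+g(\vartheta))(-x_2,x_1)$, where $\vartheta$ is the polar angle. The function $g$ is either zero, or a tent of height $w\le1$ on one of $\lfloor\pi/w\rfloor$ disjoint open arcs of length $2w$. These fields have a common Lipschitz constant. The flow preserves the radius, and its action on angles has derivative
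\[
\frac{1+g(\vartheta(t))}{1+g(\vartheta(0))}\le1+w.
\]
So each flow map is $(1+w)$-Lipschitz.

A tent shortens each revolution by $\Delta=\int g/(1+g)\,d\vartheta\in[w^2/2,w^2]$. Choose $w$, of order $T^{-1/2}$, so that $\Delta T/(2\pi)=\pi$. At time $T$, each system with a tent is then ahead of the system with $g=0$ by the angle $\pi+O(\Delta)$. The two endpoints are more than $1/4$ apart in the maximum norm, so no answer is correct for both.

If an algorithm makes fewer than $\lfloor\pi/w\rfloor/3$ evaluations, then for $g=0$ it queries the sector of some arc with probability less than $1/3$. It cannot succeed with probability $2/3$ both for $g=0$ and for the tent on that arc.
\end{proof}

In Theorem~\ref{thm:table}, a power of $1/\epsilon$ is unavoidable, and its exponent must grow with the dimension.

\begin{proposition}
For fixed $d\ge2$ and small $\epsilon$, a deterministic algorithm for $\{N\}$-tables with error $\epsilon$ needs $\Omega(\epsilon^{-\lfloor d/2\rfloor/2})$ oracle calls on some instance with $\log N=O(\log(1/\epsilon))$.
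\end{proposition}
\begin{proof}
Let $q=\lfloor d/2\rfloor$, let $J\ge2$ be an integer, and let $N=J^q$. Let $R$ rotate $q$ coordinate planes by the angles $2\pi/J,\dots,2\pi/J^q$, and let $a_0$ be a unit vector of Euclidean length $q^{-1/2}$ in each plane. Any two of the points $a_j=R^ja_0$, $0\le j<N$, differ in some plane by a nontrivial rotation through a multiple of $2\pi/J$. So their Euclidean distance is at least $4/(J\sqrt q)$. For $\delta=2/(qJ^2)$, the caps $\{a:|a|\le1,\ a\cdot a_j>1-\delta\}$ are therefore disjoint.

Let $C=\{(a,Ra):|a|\le1\}$, and obtain $C_j$ by removing the pairs with $a$ in cap $j$. An oracle answer for $C$ is valid for all the $C_j$ except at most one. After fewer than $N$ calls, some $C_j$ is still consistent with the answers.

A table for $C$ must contain $([a_0],[a_0])$. For $C_j$ we have $\dft_N(a_0,a_0)\ge\delta/\sqrt d$, since $R$ is an isometry and a run must avoid the cap at step $j$. If $3\epsilon<\delta/\sqrt d$, a table for $C_j$ cannot contain that pair. Taking $J$ of order $\epsilon^{-1/2}$ proves the claim.
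\end{proof}

\section{Related Work}
\label{sec:related}

The closest work is that of Fan and Mitra~\cite{fm}, which automates the annotations of Duggirala, Mitra and Viswanathan~\cite{dmv}. Maidens and Arcak~\cite{ma} bloat simulations using general matrix measures, and Fan, Kapinski, Jin and Mitra~\cite{fkjm} optimize the local quadratic norm. Zhang and Yap~\cite{zy} give complete validated algorithms based on logarithmic norms, with a complexity analysis. All these methods advance through the horizon in time steps. They can use bounds that hold only near a simulation, whereas our annotations must hold throughout $X^+$. In that respect our results do not subsume them.

For general polynomial differential equations, Pouly and Gra\c ca~\cite{pg} compute solutions in time polynomial in a quantity related to the length of the solution curve. Their dependence on the accuracy is much better than ours, but their cost is polynomial in the horizon. Multiscale integrators~\cite{et} skip over fast dynamics by using a separation of time scales, which we do not assume. Liu, Tabbara, Sibai and Mallada~\cite{ltsm} bound the number of independently sampled trajectory endpoints needed to recover a reach set. Each of their samples is a complete trajectory, while each of ours is a single evaluation of $f$. We know of no published algorithm with the guarantees of Theorem~\ref{thm:table}, \ref{thm:verify} or~\ref{thm:blackbox}.

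The passage from states to moments, and its duality with barriers, come from the occupation measure method~\cite{lhpt,hk}. There the certificate is a polynomial in both state and time, and it is computed explicitly. A certificate such as $W(x,\xi(x_0,t))$ oscillates along with the trajectory, which is why we allow arbitrary dependence on time.

Several ingredients of the proofs are borrowed. Squaring a transition relation is classical in symbolic model checking~\cite{bcmdh}. Randomly shifted dyadic partitions are familiar from geometric approximation algorithms~\cite{arora}. Averaging a path of a convex system to obtain an almost stationary step is a basic device of turnpike theory~\cite{mckenzie}. Lemma~\ref{lem:sketch} is a version of the kernels of Agarwal, Har-Peled and Varadarajan~\cite{ahv}. Refuting dual solutions in order to collect the support of a primal solution is the idea of the ``ellipsoid against hope'' algorithm of Papadimitriou and Roughgarden~\cite{pr}. It has been used to compute fixed points in expectation~\cite{zhang}, and Theorem~\ref{thm:sample} can be read as an analogue for whole trajectories.

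\section{Conclusions and Future Work}

In fixed dimension, the existence of a polynomial annotation of fixed degree and bounded norm, valid on the domain, makes robust bounded verification polylogarithmic in the horizon. For polynomial models the algorithm is sound without this assumption and allows nondeterministic inputs. For black-box models without inputs, a polynomial discrepancy function reduces the number of evaluations to a polylogarithmic one, and an arbitrary discrepancy function does not.

The exponent of $1/\epsilon$ for convex relations lies between a linear and a quadratic function of $d$, and we have not determined it. We also do not know whether the results extend to annotations that are valid only in a tube of fixed radius around the trajectory.

\appendix
\section{Appendix: Proof of Lemma~\ref{lem:sketch}}

Write $D=2d$. We first choose coordinates in which $Y$ is well rounded. Pick $y_0\in Y$. Given $y_0,\dots,y_{i-1}$, look for a linear functional $\chi_i$ that vanishes on all $y_j-y_0$ with $j<i$, but not on $Y-y_0$. It suffices to test a basis of the functionals with the first property, using (LP). If there is none, stop. Otherwise let $y_i$ maximize $|\chi_i(y-y_0)|$ over $y\in Y$. This produces an affine basis $y_0,\dots,y_e$ of the affine hull of $Y$, with $e\le D$.

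Write a point $y\in Y$ as $y_0+\sum_it_i(y_i-y_0)$. Applying $\chi_i$ gives
\[
|t_i|\le1+\sum_{j>i}|t_j|,
\]
and hence $|t_i|\le2^D$ for all $i$. Let $o$ be the centroid of the simplex with vertices $y_0,\dots,y_e$, and let $c=1/(D(D+1))$. In the coordinates $t$, this simplex contains the cube of radius $c$ around $o$. Therefore
\begin{equation}\label{eq:deep}
o+c_d(Y-Y)\subseteq Y,\qquad c_d=2^{-D-1}c.
\end{equation}

Cover $[-2^D,2^D]^e$ by $O(\beta^{-D})$ cubes of side $\beta c$. Using (LP), choose one point of $Y$ in each cube that meets $Y$. Let $H'$ be the hull of these points together with $y_0,\dots,y_e$. Any $y\in Y$ can be written as $y'+v$, where $y'$ is a chosen point and the coordinates of $v$ are at most $\beta c$ in absolute value. Then
\[
(1-\beta)y+\beta o=(1-\beta)y'+\beta\Big(o+\frac{1-\beta}\beta v\Big)\in H'.
\]

Finally, put $H=(1-\beta)H'+\beta o$. It contains the copy of $Y$ shrunk toward $o$ by the factor $(1-\beta)^2\ge1-2\beta$. This gives the first inclusion of the lemma. By \eqref{eq:deep},
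\[
H+c_d\beta(Y-Y)\subseteq(1-\beta)Y+\beta Y=Y,
\]
which is the second. \qed

\end{document}
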